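# Strong convergence of prox-regularized penalty methods for elliptic control problems with pointwise state constraints: sufficient conditions and a counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider distributed elliptic control in dimension two or three, with $L_2$-tracking on the whole domain, no control cost, and pointwise state constraints satisfying a Slater condition. The prox-regularized penalty methods of Hettich, Kaplan and Tichatschke are known to converge weakly. We prove that, under the same conditions on their parameters, they converge strongly if the desired state belongs to $H^2$ and the admissible controls form a ball or an order interval of $L_2$. The same holds for the exact proximal point method. For balls in dimension three the exponent 2 is sharp. We construct a problem for the Poisson equation, with the constraint $y\ge0$ on a compact set and a desired state in $H^s$ for every $s<2$, on which the exact method and all sufficiently accurate runs of the penalty methods, started near the zero control, converge only weakly.

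**Keywords:** distributed control, state constraints, prox-regularization, penalty methods, strong convergence.

## 1. Introduction

A basic model of elliptic optimal control is

$$\text{minimize }\int_\Omega (y-\kappa)^2dx\quad\text{subject to}\quad Ay=f+u,\quad u\in U_{ad},\quad \psi_-\le y\le\psi_+. \tag{1}$$

There is no control cost, so minimizing sequences of controls need not converge in norm. Hettich, Kaplan and Tichatschke (1997) treat a class of problems containing (1) by penalizing the state equation and adding a proximal term for the control. Their Theorem 1 gives weak convergence. We ask whether the error in the computed control tends to zero in norm.

The general theory does not decide this. The proximal point method converges strongly for even functionals (Brézis, Lions, 1978; for gradient flows see Bruck, 1975, and Okochi, 1984). It can converge only weakly, as Güler (1991) showed on the basis of Baillon (1978). Further examples derive from Hundal (2004); see Bauschke, Tung (2026) for a recent account. These examples use specially built functionals or cones in an abstract Hilbert space.

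For control problems, Pörner, Wachsmuth (2016) report that they could not prove strong convergence of the proximal point method, and they pass to a Bregman iteration. With state constraints, strong convergence has been proved for other schemes, which use Lavrentiev or Tikhonov regularization with vanishing parameters (Gugat, 2009; Karl, Pörner, 2018).

For the unmodified methods we prove the following, in dimension two or three and under a Slater condition.

- If $U_{ad}$ is a ball and $\kappa\in H^2(\Omega)$, convergence is strong.
- If $U_{ad}$ is an order interval, convergence is strong provided $\kappa$ is of class $H^2$ near almost every point where it equals a state bound.
- For $A=-\Delta$ in dimension three and $U_{ad}$ a ball, convergence can be merely weak although $\kappa\in H^s(\Omega)$ for all $s<2$.

The first two results need no source condition, attainability or bang-bang structure. The third shows that the phenomenon of Baillon and Güler occurs in (1) itself, where the solution is unique.

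Section 2 specifies the problem, and Section 3 contains the methods and the theorems. The positive results are proved in Section 4. The example is constructed in Section 5.

## 2. Statement of the problem

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded domain of class $C^2$. Let

$$Ay=-\sum_{i,j}\partial_i(a_{ij}\partial_jy)+a_0y$$

be uniformly elliptic, with $a_{ij},a_0\in C^2(\bar\Omega)$ and $a_0\ge0$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L_2$. The space $Y=H^2(\Omega)\cap H^1_0(\Omega)$ carries the norm $\|y\|_Y=\|Ay\|$, which is equivalent to the $H^2$-norm. It embeds compactly into $C(\bar\Omega)$.

Let $f,\kappa\in L_2(\Omega)$, and let $U_{ad}\subset L_2(\Omega)$ be bounded, closed and convex. Let $\psi_-:\Omega\to[-\infty,\infty)$ be upper semicontinuous and $\psi_+:\Omega\to(-\infty,\infty]$ lower semicontinuous. Put

$$y(u)=A^{-1}(f+u),\qquad G=\{y\in Y:\psi_-\le y\le\psi_+\},\qquad \mathcal F=\{u\in U_{ad}:y(u)\in G\}.$$

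**Problem 1** *Minimize $J(u)=\|y(u)-\kappa\|^2$ over $\mathcal F$, assuming that for some $\tilde u\in U_{ad}$ and $\sigma>0$*

$$\psi_-+\sigma\le y(\tilde u)\le\psi_+-\sigma. \tag{2}$$

There is a unique solution $\bar u$, with state $\bar y$. Put $\mu=\bar y-\kappa$. For $u\in\mathcal F$ and $w=y(u)-\bar y$, optimality gives

$$\Psi(u):=J(u)-J(\bar u)=\|w\|^2+2(\mu,w)\ge\|w\|^2. \tag{3}$$

Hence $u_k\in\mathcal F$ and $\Psi(u_k)\to0$ imply $u_k\rightharpoonup\bar u$ and $y(u_k)\to\bar y$ uniformly.

The sets $K_\pm=\{x:\pm(\bar y-y(\tilde u))(x)\ge\sigma/2\}$ are disjoint compact subsets of $\Omega$. By (2),

$$\bar y\le\psi_+-\sigma/2\ \text{ outside }K_+,\qquad \bar y\ge\psi_-+\sigma/2\ \text{ outside }K_-. \tag{4}$$

Throughout, $C$ denotes generic constants and $B_\rho=B(0,\rho)$. We fix a smooth radial function $\chi$ with $0\le\chi\le1$, $\chi=1$ on $B_1$ and support in $B_2$. We write $\operatorname{av}_B$ for the mean over $B$, and $\mathcal M$ for the Hardy–Littlewood maximal operator, functions being extended by zero.

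## 3. Penalty methods with prox-regularization and main results

Let $J_r(y,u)=\|y-\kappa\|^2+r^{-1}\|Ay-f-u\|^2$.

**Method** (Hettich, Kaplan, Tichatschke, 1997). *Choose $r_i\in(0,1]$, $\epsilon_i\in[0,1]$, $\delta_i\in(0,\infty]$ and $u^{1,0}\in U_{ad}$. In Step $i$, repeat for $s=1,2,\dots$:*

(a) *Determine $(y^{i,s},u^{i,s})\in G\times U_{ad}$ at distance at most $\epsilon_i$, in $Y\times L_2$, from the minimizer of $J_{r_i}(y,u)+\|u-u^{i,s-1}\|^2$ on $G\times U_{ad}$.*

(b) *If $\|u^{i,s}-u^{i,s-1}\|\le\delta_i$, put $s(i)=s$ and $u^{i+1,0}=u^{i,s}$, and go to Step $i+1$.*

This is their multi-step Method 2. Their one-step Method 1 is the case $\delta_i=\infty$. Their gradient test implies (a) with $\frac32\epsilon_i$ in place of $\epsilon_i$, by their Lemma 1. We call a run *admissible* if all $s(i)$ are finite and

$$\omega:=\sum_i(r_i+\epsilon_i)+\sup_i\frac{r_i+\epsilon_i}{\delta_i^2}<\infty.$$

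Every run covered by their Theorem 1 is admissible.

We use only one property of the iterates. A *proximal sequence with defect $\gamma$* consists of $u^0\in U_{ad}$ and $u^1,u^2,\ldots\in\mathcal F$ such that

$$\|u^k-v\|^2+J(u^k)\le\|u^{k-1}-v\|^2+J(v)+\gamma_k\qquad(v\in\mathcal F,\ k\ge1), \tag{5}$$

where $\gamma_k\ge0$ and $\gamma=\sum\gamma_k<\infty$. The exact proximal point method with unit parameter has defect zero.

**Proposition 1** *Number the controls of an admissible run consecutively as $z^0,z^1,\ldots$ There is a proximal sequence with $u^0=z^0$ and $\|u^k-z^k\|\to0$. The computed states differ from $y(u^k)$ by a null sequence in $Y$. If $\omega\le1/3$, the defect is at most $C\omega$, with $C$ depending only on Problem 1.*

**Proposition 2** *For a proximal sequence put $e^k=u^k-\bar u$. Then $\|e^k\|$ converges, $\sum_{k\ge1}\Psi(u^k)\le\|e^0\|^2+\gamma$, and $e^k\rightharpoonup0$. Moreover,*

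$$\pi_k:=\min_{v\in\mathcal F}\{(e^k,v-\bar u)+k\Psi(v)\}\to0, \tag{6}$$

*and the minimizers $v_k$ in (6) satisfy $k\Psi(v_k)\to0$.*

**Theorem 1** *Assume one of the following.*

(a) *$U_{ad}$ is a closed ball of $L_2(\Omega)$, and $\kappa\in H^2(\Omega)$.*

(b) *$U_{ad}=\{u:u_a\le u\le u_b\}$ with $u_a,u_b\in L_2(\Omega)$, and almost every point of $\{\kappa=\psi_-\}\cup\{\kappa=\psi_+\}$ has a neighbourhood on which $\kappa$ is of class $H^2$.*

*Then every proximal sequence converges strongly to $\bar u$. In every admissible run, the controls converge strongly in $L_2(\Omega)$ and the states converge strongly in $H^2(\Omega)$.*

Case (b) covers every $\kappa\in H^2(\Omega)$. It also covers every $\kappa\in L_2(\Omega)$ that differs almost everywhere from the state bounds.

**Theorem 2** *Let $n=3$ and $A=-\Delta$. There are a compact set $E\subset\Omega$, a ball $U_{ad}$ centred at zero, functions*

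$$f\in C_c^\infty(\Omega),\qquad \kappa\in\bigcap_{s<2}H^s(\Omega),$$

*and $\eta>0$ with the following property. The constraint $y\ge0$ on $E$ satisfies (2), and every proximal sequence with $\|u^0\|+\gamma\le\eta$ has*

$$\lim_{k\to\infty}\|u^k-\bar u\|>0.$$

*In particular, if started near zero, the exact proximal point method and all admissible runs with sufficiently small $\omega$ converge weakly but not strongly.*

**Remark 1** In Theorem 2, $\psi_-$ is $0$ on $E$ and $-\infty$ elsewhere. The states $y(u)$, $u\in U_{ad}$, have a common Hölder constant $M$ for the exponent $1/2$. The continuous obstacle $-M\operatorname{dist}(x,E)^{1/2}$ therefore gives the same set $\mathcal F$ and the same conclusion.

**Remark 2** We do not decide whether the smoothness of $\kappa$ is needed in case (b), or in case (a) for $n=2$. Observation operators other than the embedding into $L_2(\Omega)$ are not treated.

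## 4. Proofs

### 4.1. Proximal sequences

**Proof of Proposition 1.** Put $\Phi_r(u)=\min_{y\in G}J_r(y,u)$ on $U_{ad}$ and $\Phi_0=J$ on $\mathcal F$, both extended by $+\infty$. These functionals are convex and lower semicontinuous, and $\Phi_r\le\Phi_0$. Let $\Pi_r(z)=\min_u\{\Phi_r(u)+\|u-z\|^2\}$.

Let $(\hat y,\hat u)$ solve the subproblem with parameter $r$ and centre $z\in U_{ad}$. Put $\xi=\|\hat y-y(\hat u)\|_Y$. By (2), $G$ contains a $Y$-ball of some radius $\sigma'$ about $y(\tilde u)$. Set $t=\xi/(\xi+\sigma')$ and $u'=(1-t)\hat u+t\tilde u$. Then $y(u')$ is a convex combination of $\hat y$ and a point of that ball. Hence $u'\in\mathcal F$, and

$$\|u'-\hat u\|+\|y(u')-\hat y\|_Y\le C\xi.$$

Comparing $(\hat y,\hat u)$ with $(y(u'),u')$ in the subproblem gives $\xi^2/r\le C\xi$. Thus $\xi\le Cr$, and

$$J(u')\le\Phi_r(\hat u)+Cr,\qquad \Pi_0-Cr\le\Pi_r\le\Pi_0\ \text{ on }U_{ad}. \tag{7}$$

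By strong convexity, $\Phi_r(\hat u)+\|\hat u-v\|^2\le J(v)+\|z-v\|^2$ for $v\in\mathcal F$. Let $u^k$ be the point $u'$ belonging to the $k$-th subproblem. Then (5) holds with $\gamma\le C\sum_is(i)(r_i+\epsilon_i)$. All assertions follow once this sum is estimated.

The gradient $\nabla\Pi_r(z)=2(z-\hat u)$ is 2-Lipschitz. Hence, within Step $i$,

$$\Pi_{r_i}(z^k)\le\Pi_{r_i}(z^{k-1})-\tfrac12\|z^k-z^{k-1}\|^2+2\epsilon_i^2.$$

We have $8\epsilon_i^2\le\delta_i^2$ for large $i$, and for all $i$ if $\omega\le1/3$. For such $i$, each inner step except the last lowers $\Pi_{r_i}$ by at least $\delta_i^2/4$. By (7),

$$(s(i)-1)(r_i+\epsilon_i)\le4\omega\big[\Pi_0(u^{i,0})-\Pi_0(u^{i+1,0})+C(r_i+\epsilon_i)\big].$$

Since $\Pi_0$ is bounded on $U_{ad}$, summation over $i$ completes the proof. ∎

**Proof of Proposition 2.** The first assertions follow from (5) with $v=\bar u$. Since $\pi_k\le0$, the numbers $k\Psi(v_k)$ are bounded, so $v_k\rightharpoonup\bar u$. Summing (5) from $i+1$ to $k$ with $v=v_k$ gives

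$$2\pi_k-k\Psi(v_k)\ge2(e^i,v_k-\bar u)+\|e^k\|^2-\|e^i\|^2-\sum_{l>i}\gamma_l.$$

Let $k\to\infty$ and then $i\to\infty$. Both terms on the left are non-positive, so both tend to zero. ∎

For Theorem 1 it suffices to find a subsequence on which $e^k\to0$. In the rest of Section 4 we put $w^k=y(u^k)-\bar y$ and restrict $k$ to a subsequence with

$$k\Psi(u^k)\to0. \tag{8}$$

One exists because $\sum\Psi(u^k)<\infty$.

### 4.2. The case of a ball

As in Bruck's argument for even functionals, we wish to test (6) with a negative multiple of the error. The next lemma repairs the resulting violation of the state constraints. Put $\mathcal E_\mu(w)=\int(w^2+|\mu w|)\,dx$.

**Lemma 1** *Let $K\subset O\Subset\Omega$, with $K$ compact and $O$ open. For each $\eta>0$ there is $C_\eta$ such that the following holds for all large $t$ and all $w,\mu\in H^2(\Omega)$. Some $\phi\in H^2_0(O)$ satisfies $\phi\ge0$, $\phi\ge|w|$ on $K$, and*

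$$\|D^2\phi\|^2+t\,\mathcal E_\mu(\phi)\le\eta\big(\|D^2w\|^2+\|D^2\mu\|^2\big)+C_\eta\,t\,\mathcal E_\mu(w).$$

**Proof.** Dilating by $t^{1/4}$ reduces the inequality to $t=1$. Cover the dilated set $K$ by unit balls whose 21-fold enlargements have bounded overlap. By summation, it suffices to treat $K=\bar B_1$, with $\phi$ supported in $B_{21}$ and all integrals taken over $B_{21}$.

We may also assume that $\mu$ is affine. Indeed, choose an affine $\mu_0$ with $\|\mu-\mu_0\|\le C\|D^2\mu\|$. Young's inequality gives

$$\mathcal E_\mu(z)\le\eta'\|D^2\mu\|^2+C_{\eta'}\mathcal E_{\mu_0}(z),$$

and the same with $\mu$ and $\mu_0$ interchanged. Apply this inequality to $\phi$, then the affine case, and then the interchanged inequality to $w$, with successively smaller parameters.

For affine $\mu$ put $\mu^*(B)=\sup_B|\mu|$. Then $\mu^*(\lambda B)\le\lambda\mu^*(B)$ for $\lambda\ge1$. Let $M=\max_{\bar B_1}|w|$. If $M\ge\mu^*(B_1)$, take $\phi=M\chi$. The left side is at most $CM^2$, and $M^2\le\eta\|D^2w\|^2+C_\eta\|w\|^2$ by the compact embedding of $H^2$ into $C$.

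Otherwise, each $x\in\bar B_1$ with $w(x)\ne0$ is the centre of a ball $B$ of radius $\rho\le2$ such that $|w(x)|=\rho^4\mu^*(B)$. By Vitali's lemma there are disjoint balls $B^i=B(x_i,\rho_i)$ of this family such that each member lies in some $5B^i$. For its centre $x$ we then have $|w(x)|\le5^5|w(x_i)|$. Hence

$$\phi=5^5\sum_i|w(x_i)|\,\chi\big((\cdot-x_i)/(5\rho_i)\big)$$

majorizes $|w|$ on $\bar B_1$.

Put $c_i=w(x_i)^2\rho_i^{n-4}$. Then $\int|\mu|\phi\le C\sum c_i$. For $g\in L_2$, the usual maximal function argument gives

$$\sum_i\frac{|w(x_i)|}{\rho_i^2}\int_{10B^i}|g|\le C\sum_i\frac{|w(x_i)|}{\rho_i^2}\int_{B^i}\mathcal Mg\le C\Big(\sum_i c_i\Big)^{1/2}\|g\|.$$

Thus $\|\phi\|_{H^2}^2\le C\sum c_i$.

Finally, on every ball $B=B(x,\rho)$,

$$|w(x)|\le\eta\rho^{2-n/2}\|D^2w\|_{L_2(B)}+\frac{C_\eta}{\rho^n\mu^*(B)}\int_B|\mu w|. \tag{9}$$

To see this, scale to $B=B_1$ and $\mu^*(B)=1$. If (9) failed, there would be $w_j$ and affine $\mu_j$ with $\mu_j^*(B)=1$, $w_j(0)=1$, $\|D^2w_j\|\le1/\eta$ and $\int|\mu_jw_j|\to0$. The last two properties also bound the affine parts of $w_j$. A uniform limit would satisfy $\mu w=0$ with $\mu\not\equiv0$ affine and $w(0)=1$, which is impossible.

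Multiplying (9) on $B^i$ by $|w(x_i)|\rho_i^{n-4}$ yields

$$c_i\le\eta^2\|D^2w\|^2_{L_2(B^i)}+2C_\eta\int_{B^i}|\mu w|.$$

Summation over the disjoint balls proves the lemma, including the convergence in $H^2$ of the series for $\phi$. ∎

**Proof of Theorem 1(a).** If $\bar u$ lies on the boundary of the ball, weak convergence implies strong convergence. Let $\bar u$ be an interior point.

For smooth $\zeta$ with $0\le\zeta\le1$ and small $\theta>0$, the function $\bar y+\theta\zeta w^k$ is a feasible state. Hence $(\mu,\zeta w^k)\ge0$, and $\mu w^k\ge0$ almost everywhere. By (3) and (8), $k\mathcal E_\mu(w^k)\to0$.

Apply Lemma 1 with $t=k$ to disjoint neighbourhoods of $K_\pm$, letting $\eta\to0$ sufficiently slowly. We obtain $\phi_\pm^k\ge|w^k|$ on $K_\pm$ with $\|\phi^k_\pm\|_Y\to0$ and $k\mathcal E_\mu(\phi^k_\pm)\to0$. The functions

$$\tilde w^k=-w^k+\phi_-^k-\phi_+^k$$

are bounded in $Y$, non-negative on $K_-$ and non-positive on $K_+$. By (4), $\bar u+\theta A\tilde w^k\in\mathcal F$ for some $\theta>0$ independent of $k$. Inserting this control into (6) gives $\pi_k\le-\theta\|e^k\|^2+o(1)$. Hence $e^k\to0$. ∎

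### 4.3. The case of pointwise control bounds

Here the reflected error may also violate the control bounds. We work instead with the multipliers of (6).

On each of the sets $\{\bar u=u_a\}$ and $\{\bar u=u_b\}$, the functions $e^k$ have one sign, so weak convergence gives $L_1$-convergence there. Since $|e^k|\le u_b-u_a$, it suffices to prove $e^k\to0$ in $L_1(I)$, where

$$I=\{u_a+\delta\le\bar u\le u_b-\delta\}$$

and $\delta>0$ is arbitrary.

Let $v$ minimize $(g,v)+tJ(v)$ on $\mathcal F$. By (2) and the multiplier rule (cf. Casas, 1986), there are $p\in L_2(\Omega)$ and a finite measure $\lambda$ such that

$$A^*p=2t(y(v)-\kappa)+\lambda,\qquad (g+p,u-v)\ge0\quad(u\in U_{ad}). \tag{10}$$

The equation is tested with elements of $Y$, and $\lambda^\pm$ is supported in $\{y(v)=\psi_\pm\}$. Testing with $y(v)-y(\tilde u)$ and taking $u=\tilde u$ gives $\sigma|\lambda|(\Omega)\le C(t+\|g\|)$. Hence $\|p\|\le C(t+\|g\|)$.

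Write $\bar p,\bar\lambda$ for $(g,t)=(0,1)$, and $p_k,\lambda_k$ for $(g,t)=(e^k,k)$. By (4), $\bar\lambda^\pm$ and, for large $k$, $\lambda_k^\pm$ are supported in $K_\pm$. Thus these measures have one sign on every sufficiently small ball. Also $\bar p=0$ almost everywhere on $I$.

Take $u=\bar u-\delta1_I\operatorname{sign}(e^k+p_k)$ in (10). Convexity of $J$ and $\langle\lambda_k,\bar y-y(v_k)\rangle\le0$ give

$$\delta\int_I|e^k+p_k|\le(e^k+p_k,\bar u-v_k)\le-\pi_k\to0. \tag{11}$$

Call a compact set $K\subset\Omega$ *uniform for* a measurable set $I'$ if $\rho^{-n}|B(x,\rho)\setminus I'|\to0$ as $\rho\to0$, uniformly for $x\in K$.

**Lemma 2** *Let $K$ be uniform for $I$, and let $x_j\in K$ and $\ell_j\to0$. Suppose $A^*P_j=F_j+\lambda_j$, where $F_j\in L_2(\Omega)$, $\|P_j\|\le C\ell_j^{-4}$, and $\lambda_j$ is a compactly supported measure of one sign on $B(x_j,2\rho_0)\subset\Omega$. Suppose also that*

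$$\operatorname{av}_{B(x_j,\rho)}(1_I|P_j|)+\rho^2\big(\operatorname{av}_{B(x_j,\rho)}F_j^2\big)^{1/2}\le C(\rho/\ell_j)^4\qquad(\ell_j\le\rho\le\rho_0). \tag{12}$$

*Then the functions $\hat P_j=P_j(x_j+\ell_j\,\cdot)$ are relatively compact in $L_1(B_1)$.*

**Proof.** Mollifying $\lambda_j$ changes $P_j$ arbitrarily little in $L_2$, because $Y\subset C(\bar\Omega)$ is compact. After a possible change of sign, we may therefore assume $P_j\in Y$ and $A^*P_j\le F_j$ on $B(x_j,\rho_0)$.

Put $S(\rho)=\sup_{B(x_j,\rho)}P_j^+$. The local maximum principle (Gilbarg, Trudinger, 1983, Theorem 8.17) states that

$$S(\rho)\le C\big(\operatorname{av}_{B(x_j,2\rho)}(P_j^+)^2\big)^{1/2}+C\rho^2\big(\operatorname{av}_{B(x_j,2\rho)}F_j^2\big)^{1/2}.$$

Estimate $(P_j^+)^2$ by $S(2\rho)|P_j|$ on $I$ and by $S(2\rho)^2$ elsewhere. Uniformity, (12) and Young's inequality give

$$S(\rho)\le2^{-5}S(2\rho)+C(\rho/\ell_j)^4\qquad(\ell_j\le\rho\le\rho_1),$$

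where $\rho_1\le\rho_0/4$ is independent of $j$. The local maximum principle also gives $S(2\rho_1)\le C\ell_j^{-4}$. Iteration yields $S(4\ell_j)\le C$.

Now $Z_j=S(4\ell_j)-\hat P_j$ is a non-negative supersolution of the rescaled equation in $B_4$, with right side bounded in $L_2$. By (12), $\inf_{B_1}Z_j\le C$. The weak Harnack inequality (ibid., Theorem 8.18; the exponent 2 is allowed since $n\le3$) gives

$$\|Z_j\|_{L_2(B_2)}\le C(\inf_{B_1}Z_j+1)\le C.$$

Testing with $\chi^2(M-Z_j)^+$ bounds $\min(Z_j,M)$ in $H^1(B_1)$ for each $M$. These two bounds imply compactness in $L_1(B_1)$. ∎

**Lemma 3** *For $u\in\mathcal F$ and $w=y(u)-\bar y$, we have $\Psi(u)\ge\|w\|^2+2\int_I|\mu w|$.*

**Proof.** By (10), $2(\mu,w)=(\bar p,u-\bar u)-\langle\bar\lambda,w\rangle\ge\int|w|\,d|\bar\lambda|$. It remains to show that the absolutely continuous part of $A^*\bar p=2\mu+\bar\lambda$ vanishes almost everywhere on $I$. For the Laplacian this property of level sets is known (Ambrosio, Ponce, Rodiac, 2020).

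Let $x$ be a density point of $I$ and a Lebesgue point of $\mu^2$ and of the measure $A^*\bar p$. Lemma 2 applies with $x_j=x$, any $\ell_j\to0$, and $P_j=\ell_j^{-2}\bar p$. Since $\bar p=0$ on $I$, we have $\hat P_j\to0$ in measure, and hence in $L_1(B_1)$. For $\varphi_j=\ell_j^{-n}\chi(2(\cdot-x)/\ell_j)$,

$$|(\bar p,A\varphi_j)|\le C\|\hat P_j\|_{L_1(B_1)}\to0.$$

Thus the density of $A^*\bar p$ at $x$ is zero. ∎

**Proof of Theorem 1(b).** Let $\Sigma=\{\bar y=\psi_-\}\cup\{\bar y=\psi_+\}$, a compact set. By hypothesis, $\mu$ is of class $H^2$ near almost every point of $\Sigma\cap\{\mu=0\}$. At almost every such point $\nabla\mu=0$, and $\mu$ has a second order Taylor expansion in the $L_2$-mean (Ziemer, 1989, Theorem 3.4.2).

By Egorov's theorem, $I$ is therefore covered, up to arbitrarily small measure, by finitely many compact sets $K$ which are uniform for $I$ and of one of the following types. The bounds on means hold for all $x\in K$ and all $\rho$ below a fixed radius.

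1. $K\cap\Sigma=\emptyset$. Put $P_k=p_k-k\bar p$ and $\ell_k=k^{-1/4}$.
2. $\operatorname{av}_{B(x,\rho)}\mu^2\le C\rho^4$. Put $P_k=p_k$ and $\ell_k=k^{-1/4}$.
3. $\operatorname{av}_{B(x,\rho)}\mu^2\le C$, and $K$ is uniform for $I\cap\{|\mu|\ge c\}$ for some $c>0$. Put $P_k=p_k$ and $\ell_k=k^{-1/2}$.

Suppose that $\int_K|e^k|\ge2\eta>0$ along a subsequence. By Proposition 2, (8), (11) and Lemma 3, the functions

$$g_k=k(w^k)^2+k(y(v_k)-\bar y)^2+k1_I|\mu w^k|+1_I|e^k+P_k|$$

tend to zero in $L_1$. Let $K_k$ be the subset of $K$ on which

$$\mathcal Mg_k\le\|g_k\|_{L_1}^{1/2},\qquad \mathcal M\big(|e^k|^2+|D^2w^k|^2\big)\le\Lambda. \tag{13}$$

For $\Lambda$ fixed and large, the weak maximal inequality gives $\int_{K_k}|e^k|\ge\eta$ for large $k$. Cover $K_k$ by $O(\ell_k^{-n})$ balls of radius $\ell_k$ centred in $K_k$. One of the centres, $x_k$, satisfies

$$\operatorname{av}_{B(x_k,\ell_k)}|e^k|\ge\eta/C. \tag{14}$$

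Lemma 2 applies to $P_k$. For type 1, take $F_k=2k(y(v_k)-\bar y)$ and note that $\bar\lambda$ vanishes near $K$. For types 2 and 3, add $2k\mu$ to $F_k$. In each case (12) follows from (13) and the choice of $\ell_k$.

Put $\hat e_k=e^k(x_k+\ell_k\,\cdot)$. By (13), $\hat e_k$ is bounded in $L_2(B_1)$ and $\hat e_k+\hat P_k\to0$ in measure. Hence $\{\hat e_k\}$ is relatively compact in $L_1(B_1)$.

Now put $W_k=\ell_k^{-2}w^k(x_k+\ell_k\,\cdot)$. By (13), $D^2W_k$ is bounded in $L_2(B_1)$ and $W_k\to0$ in measure. For the latter, use the first term of $g_k$ for types 1 and 2, and the third term for type 3. Thus $W_k\rightharpoonup0$ in $H^2(B_1)$. Since $e^k=Aw^k$, we obtain $\hat e_k\rightharpoonup0$. By compactness $\hat e_k\to0$ in $L_1(B_1)$, contradicting (14). ∎

## 5. An example without strong convergence

Let $n=3$, $A=-\Delta$ and, without loss of generality, $0\in\Omega$. Write $\langle w,y\rangle=(\Delta w,\Delta y)$ and $|y|_B=\|D^2y\|_{L_2(B)}$. The auxiliary notation of Section 4 is no longer in force.

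As in the examples of Baillon and Hundal, the error will be turned slowly into new directions with little loss of norm. Here a peak is repeatedly replaced by many smaller peaks of opposite sign and almost the same total energy. The new peaks have spacing $h$ and radius about $h^2$. This is the critical size for inclusions along a plane, in the sense of Cioranescu, Murat (1982).

### 5.1. Reduction to a chain of states

**Proposition 3** *There is $C_0$ such that for every $\eta\in(0,1)$ one can find:*

- *a compact set $E\subset\Omega$, and a function $m\ge0$ in $\bigcap_{s<2}H^s(\Omega)$ vanishing outside $E$;*
- *functions $w_0,w_1,\ldots$ in $G=\{y\in Y:y\ge0\text{ on }E\}$;*
- *positive integers $\tau_k$ with $\tau_{k+1}\ge2\tau_k$, and numbers $\eta_k\ge0$ with $\sum\eta_k\le\eta$,*

*such that, with $\Theta(y)=\|y\|^2+2(m,y)$,*

$$\|w_0\|_Y\ge1/C_0,\qquad\|w_k\|_Y\le C_0, \tag{15}$$

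$$\tau_k\Theta(w_k)\le\eta_k, \tag{16}$$

$$\langle w_{k+1}-w_k,y\rangle\ge-\eta_k\big(1+\|y\|_Y+\tau_k\Theta(y)\big)\qquad(y\in G). \tag{17}$$

**Proof of Theorem 2.** Take $\kappa=-m$, and choose $f\in C_c^\infty(\Omega)$ with $\|f+\Delta w_0\|\le\eta$. Let $U_{ad}$ have radius $2C_0+2$. Then all $w_k$ are feasible states, $\bar y=0$, $\bar u=-f$ and $\Psi(u)=\Theta(y(u))$. Condition (2) holds with $\tilde u=-f+c$ for a small constant $c>0$.

Put $y^t=y(u^t)$, so that $\|y^0-w_0\|_Y\le2\eta$. By Proposition 2 there are indices $t_k\in[\tau_k,2\tau_k)$ with $\tau_k\Theta(y^{t_k})\le C$. Here and below $C$ is independent of $\eta$. Set

$$Z_k=\|y^{t_k}\|_Y^2-2\langle y^{t_k},w_k\rangle.$$

Sum (5) over $t_k<t\le t_{k+1}$, with $v$ the control belonging to $w_{k+1}$. By (16) and (17),

$$Z_{k+1}\le Z_k+C\eta_k+2\eta_{k+1}+\sum_{t_k<t\le t_{k+1}}\gamma_t.$$

Likewise $Z_0\le-\|w_0\|_Y^2+C\eta$. Hence

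$$-2C_0\|y^{t_k}\|_Y\le Z_k\le-C_0^{-2}+C\eta.$$

For small $\eta$, the numbers $\|u^{t_k}-\bar u\|=\|y^{t_k}\|_Y$ are bounded away from zero. Since $\|u^t-\bar u\|$ converges, the theorem follows. ∎

It remains to prove Proposition 3.

### 5.2. The profile

Identify $\mathbb R^2$ with the plane $x_3=0$, and let $\mathbb D$ be its unit disc. For $0\le s\le1$ put

$$\nu_s(z)=c_0|z|^{-1}1_{\{|z|<s\}},\qquad U(x)=\int_{\mathbb R^2}\frac{\nu_1(z)}{|x-z|}\,dz,$$

where $c_0$ is chosen so that $U=1$ on the unit circle. The density $\nu_s$ has mass $qs$, with $q=2\pi c_0$, and potential $U(x/s)$. In particular, the potential of $\nu_{|z|}$ equals 1 at $z$. By symmetry of the double integral,

$$\int\nu_1U\,dz=2q. \tag{18}$$

This identity will give the near conservation of energy.

We also have

$$0<U\le C\log(2+1/|x|),\qquad |x_3||\nabla U|\le U,\qquad|\partial_3U|\le C/|x|. \tag{19}$$

The first two bounds follow directly from the integral. The third holds because the Poisson extension of $1/|z|$ is $1/|x|$.

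Splitting $\nu_1$ at $|z|=\varepsilon/2$ shows that $U$ is $\frac12$-Hölder on $\{|x|\ge\varepsilon\}$ with constant $C/\varepsilon$, for $\varepsilon\le1$. On the plane, $U$ is radially non-increasing, being the convolution of two such functions. Since also $U(x)\to\infty$ as $x\to0$,

$$U(x)\ge1-C\operatorname{dist}(x,\mathbb D)^{1/2}. \tag{20}$$

For $R\ge4$ define

$$W_s(x)=\chi(x/R)\,x_3U(x/s),\qquad W_0=0.$$

In distributions, $\Delta(x_3U)=2\partial_3U\in L_2(\mathbb R^3)$. The cut-off changes the Laplacian of $x_3U(x/s)$ by $O(sR^{-1/2})$ in $L_2$. Hence $\|\Delta W_s\|\le Cs^{1/2}$, and $\|\Delta W_1\|$ has a positive limit as $R\to\infty$.

Let $B$ be a ball centred on the plane, let $y\in H^2(B)$, and put $\zeta=\operatorname{av}_B\partial_3y$. The trace theorem and Poincaré's inequality give the scale invariant estimate

$$\|\partial_3y-\zeta\|_{L_4(B\cap\mathbb R^2)}\le C|y|_B. \tag{21}$$

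**Lemma 4** *If $B\supset B_{2R}$ and $0\le s<s'\le1$, then*

$$\Big|\langle W_{s'}-W_s,y\rangle-8\pi\int(\nu_{s'}-\nu_s)(\partial_3y-\zeta)\,dz\Big|\le C(s'-s)R^{-1/2}|y|_B.$$

**Proof.** Neither side changes if an affine function is added to $y$. Assume therefore that $y(0)=0$ and $\operatorname{av}_B\nabla y=0$. The Sobolev and Morrey inequalities then give $|y(x)|\le C|x|^{1/2}|y|_B$.

The distribution $\Delta^2(W_{s'}-W_s)$ is the sum of the functional $y\mapsto8\pi\int(\nu_{s'}-\nu_s)\partial_3y\,dz$ and a function supported in $B_{2R}\setminus B_R$. That function is bounded by $C(s'-s)R^{-4}$. Integrating it against $y$ proves the claim. ∎

### 5.3. A tree of cells

For integers $g\ge1$ put

$$N_g=g^4,\quad R_g=N_g^2,\quad\theta_g=e^{-g},\quad h_g=\exp(-e^{\sqrt g}),\quad H_g=h_g^{-1/2},\quad\ell_g=\prod_{1\le i<g}h_i^2.$$

We use only $g\ge g_0$, with $g_0$ large, and omit the index when it is $g$. Constants and terms $o(1)$, the latter for $g\to\infty$, do not depend on $g_0$. The parameters satisfy

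$$\exp(g^C)=h_g^{o(1)},\qquad h_{g+1}=h_g^{1+o(1)},\qquad h_g=\ell_g^{o(1)}. \tag{22}$$

**Subdivision.** Consider those $p\in h\mathbb Z^2$ for which $Q_p=p+[0,h]^2$ lies in $\{1/N\le|z|\le1\}$. Put $q_p=\int_{Q_p}\nu_1$ and $U_p=\sup_{B(p,2h)}U$. For $j=1,\dots,N$ define

$$b_{pj}=(1+N^{-1/2})\Big(1-\frac{j-1}N\Big)U_p,\qquad \rho_{pj}=\frac{q_p}{qNb_{pj}},\qquad e_{pj}=b_{pj}^2\rho_{pj},$$

$$S_{pj}(x)=p+(jh/N,\,h/2,\,0)+\rho_{pj}(x_1,x_2,-x_3).$$

Since $1\le U_p\le C\log N$ and $c_0h^2\le q_p\le c_0Nh^2$, we have $N^{-2}\le\rho_{pj}/h^2\le N^2$. By (18) and Hölder continuity, $\sum_pq_pU_p\le2q+CNh^{1/2}$. Since $\sum_j(1-(j-1)/N)=(N+1)/2$, it follows that

$$\sum_{p,j}b_{pj}\rho_{pj}\le1,\qquad\sum_pe_{pj}\le\frac3N,\qquad\sum_{p,j}e_{pj}\le1+2N^{-1/2}. \tag{23}$$

**Cells.** A *cell* $\alpha$ consists of a similarity $S_\alpha$ of ratio $\rho_\alpha$ and an amplitude $b_\alpha>0$. Its energy is $e_\alpha=b_\alpha^2\rho_\alpha$.

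The generation $\mathcal A_{g_0}$ has one cell, with $S_\alpha x=\ell_{g_0}x$ and $e_\alpha=1$. The generation $\mathcal A_{g+1}$ consists of the *children* $\beta=(\alpha,p,j)$ of the cells $\alpha\in\mathcal A_g$, where

$$S_\beta=S_\alpha\circ S_{pj},\qquad b_\beta=b_\alpha b_{pj}.$$

We call $j$ the *class* of $\beta$. By (22) and (23),

$$\sum_{\alpha\in\mathcal A_g}e_\alpha\le2,\qquad\rho_\alpha=\ell_gh_g^{o(1)}\quad(\alpha\in\mathcal A_g). \tag{24}$$

The *territory* of $\alpha\in\mathcal A_g$ is $S_\alpha(B_H)$. The first territory lies in $\Omega$. In the coordinates of $\alpha$, the territories of its children have radius $h^{3/2+o(1)}$. They are therefore disjoint, lie in their balls $B(p,2h)$, and have distance at least $h/3$ from $h\mathbb Z^2$. They also lie in the layer

$$\Lambda_g=\{|x|\le3,\ |x_3|\le h_g\}.$$

By induction, the territories of one generation are disjoint.

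Put $[F]_\alpha=b_\alpha\rho_\alpha F\circ S_\alpha^{-1}$ and $y^\alpha=(b_\alpha\rho_\alpha)^{-1}y\circ S_\alpha$. Then

$$\langle[F]_\alpha,y\rangle=e_\alpha\langle F,y^\alpha\rangle,\qquad([F]_\alpha,y)=e_\alpha\rho_\alpha^4(F,y^\alpha). \tag{25}$$

Disjointness, (24) and the Cauchy–Schwarz inequality give

$$\sum_{\alpha\in\mathcal A_g}e_\alpha|y^\alpha|_{B_H}\le C\|y\|_Y,\qquad\sum_{\alpha\in\mathcal A_g}e_\alpha\|y^\alpha\|_{L_2(B_H)}\le\ell^{-2}h^{o(1)}\|y\|. \tag{26}$$

**Loads.** With sums now over all $p\in h\mathbb Z^2$, $|p|\le2$, define

$$\hat m_g=h^{-7}\sum_p\chi\big(2(\cdot-p)/h^3\big),\qquad W^\sharp=W_1\Big(1-\sum_p\chi\big((\cdot-p)/h^3\big)\Big).$$

The function $\hat m_g$ is supported in $\Lambda_g$, with $\int\hat m_g\le C$ and $\|\hat m_g\|_{H^2}\le h^{-C}$. The function $W^\sharp$ vanishes on its support. By (19), each of the $O(h^{-2})$ cut-offs contributes at most $Ch^3\log^2h$ to $\|\Delta(W^\sharp-W_1)\|^2$. Hence

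$$\|\Delta(W^\sharp-W_1)\|\le h^{1/3}. \tag{27}$$

If $y\ge0$ on $\operatorname{supp}\hat m_g$, then

$$\int_{\mathbb D}y(z,0)^+dz\le C(\hat m_g,y)+Ch^{1/2}|y|_{B_3}. \tag{28}$$

Indeed, take the weighted means of $y$ over the bumps at the four corners of a lattice square, and interpolate them bilinearly. This reproduces affine functions, so by Morrey's inequality the error is at most $Ch^{1/2}|y|_{B_3}$. The means are non-negative, and summation over the squares gives (28).

### 5.4. The data and the chain

For each $g$, let $0=\vartheta_0<\dots<\vartheta_L=N$ list the number $N$ together with the numbers

$$j-1+s,\qquad 1\le j\le N,\quad s\in\{0\}\cup\{kN^{-4}:k\in\mathbb N,\ N^2\le k<N^4\}.$$

Thus $L\le N^5$. Step $i$ leads from $\vartheta_i=j-1+s$ to $\vartheta_{i+1}=j-1+s'$. It is *initial* if $s=0$, and then $s'=N^{-2}$. Otherwise it is *regular*, and $s'-s=N^{-4}$.

Put $d_i=\theta^{2i+2}$. By (22), $d_i=h^{o(1)}$ uniformly for $i\le L+1$. To a regular step $i$ assign the ring

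$$E_i=\{(z,d_i):s\le|z|\le s'\}.$$

The *marked set* of a cell $\beta\in\mathcal A_{g+1}$ of class $j$ is the image under $S_\beta$ of $\operatorname{supp}\hat m_{g+1}$ and of the rings of all regular steps with this $j$. It lies in the territory of $\beta$ and misses the territories of the children of $\beta$.

Let $E$ be the closure of the union of all marked sets. Define

$$T_g=h_g\ell_g^{-4},\qquad m_g=T_g^{-1}\sum_{\beta\in\mathcal A_{g+1}}\rho_\beta^{-4}[\hat m_{g+1}]_\beta,\qquad m=\sum_{g\ge g_0}m_g.$$

By (24) and (25), $\|m_g\|\le\ell^2h^{-C}$ and $\|D^2m_g\|\le h^{-C}$. Interpolation gives $\|m_g\|_{H^{2-\varepsilon}}\le\ell^\varepsilon h^{-C}$ for $0<\varepsilon\le2$, which is summable by (22). Thus $m$ has the required regularity.

For $0\le i\le L$ put $\tau_{g,i}=\lceil T_g\theta^{-2i-3}\rceil$ and

$$w_{g,i}=\Big(1-\frac{\vartheta_i}N\Big)\sum_{\alpha\in\mathcal A_g}[W^\sharp]_\alpha+\sum_{\beta\in\mathcal A_{g+1}}\big[W_{s_\beta}+Nd_{i+1}\chi(\cdot/3)\big]_\beta. \tag{29}$$

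Here $s_\beta=\min\{1,(\vartheta_i-j+1)^+\}$ for $\beta$ of class $j$. The profiles $W^\sharp$ and $W_s$ in a bracket are formed with the parameters of that cell's generation. We call the terms containing $\chi(\cdot/3)$ the *lifts*.

Order the pairs $(g,i)$ lexicographically to obtain $w_k$ and $\tau_k$. Since $T_{g+1}/T_g=h^{-8+o(1)}$, we have $\tau_{k+1}\ge2\tau_k$. The bounds (15) follow from Section 5.2, (24) and (27).

### 5.5. Proof of Proposition 3

**Feasibility.** Let $w=w_{g,i}$. It vanishes on the marked sets of all generations before $g$. On those of generation $g$, only the first sum in (29) contributes. It is zero on the loads and non-negative on the rings.

On the territory of $\beta=(\alpha,p,j)\in\mathcal A_{g+1}$,

$$w^\beta(x)=W_{s_\beta}(x)+Nd_{i+1}\chi(x/3)-x_3\Gamma(x),\qquad\Gamma(x)=\Big(1-\frac{\vartheta_i}N\Big)\frac{U(S_{pj}x)}{b_{pj}}.$$

We always have $0\le\Gamma\le N$. If $\vartheta_i\ge j-1$, then $\Gamma\le(1+N^{-1/2})^{-1}$. Three cases remain.

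- On a ring $E_{i'}$ of $\beta$ with $i'>i$, we have $w^\beta\ge Nd_{i+1}-Nd_{i'}\ge0$.
- On a ring $E_{i'}$ of $\beta$ with $i'\le i$, the point $x/s_\beta$ is within $2N^{-2}$ of $\mathbb D$. By (20), $U(x/s_\beta)\ge1-C/N\ge\Gamma(x)$. Hence $w^\beta\ge0$.
- On $\Lambda_{g+1}$, (19) gives $|w^\beta-Nd_{i+1}|\le h_{g+1}^{1/2}$. Hence

$$0\le w^\beta\le2Nd_{i+1}\le1\quad\text{on }\Lambda_{g+1}. \tag{30}$$

This layer contains the load of $\beta$ and the marked sets of all its descendants. By continuity, $w\ge0$ on $E$.

**Proof of (16).** Write $\tau=\tau_{g,i}$. By (24) and (25), $\|w\|^2\le\ell^4h^{o(1)}$, so $\tau\|w\|^2\le h^{1+o(1)}$. We have just seen that $(m_{g'},w)=0$ for $g'<g$. By (25) and (30),

$$\tau(m_g,w)\le C\theta^{-2i-3}Nd_{i+1}=CN\theta.$$

Let $g'>g$. The mass of $m_{g'}$ in the territory of $\beta\in\mathcal A_{g+1}$ is at most $CT_{g'}^{-1}\sum b_{\beta'}$, summed over the descendants $\beta'\in\mathcal A_{g'+1}$ of $\beta$. By (23), $\sum b_{\beta'}\rho_{\beta'}\le b_\beta\rho_\beta$. By (30), $w\le b_\beta\rho_\beta$ on these loads. Using (24), we obtain

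$$\tau(m_{g'},w)\le h_{g'}^{o(1)}\frac{T_g\ell_{g+1}}{T_{g'}\ell_{g'+1}}=h_{g'}^{o(1)}\prod_{k=g}^{g'-1}\frac{h_k^9}{h_{k+1}^3}\le h_{g'-1}^5.$$

Altogether,

$$\tau_{g,i}\Theta(w_{g,i})\le CN\theta. \tag{31}$$

**Proof of (17).** In each step the lifts change by $O(N\theta)$ in $Y$. By (27), the passage from $w_{g,L}$ to $w_{g+1,0}$ also has size $O(N\theta)$.

In an initial step, (23) and $\|\Delta W_{N^{-2}}\|\le C/N$ show that the change is $O(N^{-3/2})$ in $Y$. There are $N$ such steps. For these steps and the passage between generations, (17) thus holds with constants of total size $O(N^{-1/2})$.

Consider a regular step, with parameters $j,s,s'$, and let $y\in G$. Put $\nu=\nu_{s'}-\nu_s$, so that $0\le\nu\le CN^2$. Up to an error $O(N\theta\|y\|_Y)$, the left side of (17) equals $\sum_{\alpha\in\mathcal A_g}e_\alpha X_\alpha$, where

$$X_\alpha=-N^{-5}\langle W_1,y^\alpha\rangle+\sum_pe_{pj}\langle W_{s'}-W_s,y^\beta\rangle,\qquad\beta=(\alpha,p,j).$$

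Let $\zeta$ and $\zeta_p$ be the means of $\partial_3y^\alpha$ over $B_H$ and $B(p,2h)$.

Apply Lemma 4 to $y^\beta$ on the ball $S_{pj}^{-1}B(p,2h)$. The mean of $\partial_3y^\beta$ on this ball is $-\zeta_p/b_{pj}$, and $qe_{pj}/b_{pj}=q_p/N$. By (23) and the bounded overlap of the balls $B(p,2h)$,

$$\sum_pe_{pj}\langle W_{s'}-W_s,y^\beta\rangle=8\pi\sum_pe_{pj}\int\nu\,\partial_3y^\beta dz+8\pi N^{-5}\sum_pq_p\zeta_p+O\big(N^{-11/2}|y^\alpha|_{B_H}\big).$$

Next apply Lemma 4 to $W_1$ and $y^\alpha$ on $B_H$. The part of $\nu_1$ outside the squares $Q_p$ has $L_{4/3}$-norm $O(N^{-1/2})$, and we estimate its contribution by (21). On each square, (21) gives

$$\int_{Q_p}\nu_1|\partial_3y^\alpha-\zeta_p|\,dz\le CNh^{3/2}|y^\alpha|_{B(p,2h)}.$$

These errors sum to at most $CNh^{1/2}|y^\alpha|_{B_H}$. Consequently,

$$\langle W_1,y^\alpha\rangle=8\pi\sum_pq_p(\zeta_p-\zeta)+O\big(N^{-1/2}|y^\alpha|_{B_H}\big).$$

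The terms containing $\zeta_p$ cancel in $X_\alpha$, and we are left with

$$X_\alpha\ge8\pi\sum_pe_{pj}\int\nu\,\partial_3y^\beta dz-CN^{-5}\big(|\zeta|+N^{-1/2}|y^\alpha|_{B_H}\big). \tag{32}$$

By interpolation and scaling,

$$|\zeta|\le CH^{-5/2}\|y^\alpha\|_{L_2(B_H)}+CH^{-1/2}|y^\alpha|_{B_H}.$$

Since $(m,y)\ge0$ and $\tau\ge h\ell^{-4}$, we have $\ell^{-2}\|y\|\le h^{-1/2}(\tau\Theta(y))^{1/2}$. Also $H^{-5/2}=h^{5/4}$. By (26), the error terms in (32), multiplied by $e_\alpha$ and summed, are therefore at most

$$CN^{-11/2}\big(1+\|y\|_Y+\tau\Theta(y)\big).$$

For the main term in (32) we use the state constraint. Since $y^\beta\ge0$ on $E_i$, for almost every $z\in\operatorname{supp}\nu$,

$$\partial_3y^\beta(z,0)\ge-\frac{y^\beta(z,0)}{d_i}-\int_0^{d_i}|\partial_3^2y^\beta(z,t)|\,dt.$$

Apply (28) for generation $g+1$, and note that $d_i^{1/2}+h_{g+1}^{1/2}/d_i\le2\theta$. This gives

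$$\int\nu\,\partial_3y^\beta dz\ge-CN^2\big(d_i^{-1}(\hat m_{g+1},y^\beta)+\theta|y^\beta|_{B_3}\big).$$

Multiply by $e_\beta$ and sum. By (25), (26) and $T_g/d_i\le\theta\tau$, the result is at least

$$-CN^2\theta\big(\tau\Theta(y)+\|y\|_Y\big).$$

Thus (17) holds for a regular step with constant $C(N^{-11/2}+N^2\theta)$.

There are at most $N^5$ regular steps in generation $g$. Together with (31) and the initial steps, this allows us to choose the $\eta_k$ so that their sum over generation $g$ is at most

$$C(N^{-1/2}+N^7\theta)\le Cg^{-2}.$$

For large $g_0$ we obtain $\sum_k\eta_k\le\eta$. This proves Proposition 3 and completes the proof of Theorem 2. ∎
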